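# Exact reductions to and from the generalized trust region subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which problems reduce exactly to the *interval bounded generalized trust region subproblem* (GTRS), and to which problems it reduces. We work in exact real arithmetic. We show that a semialgebraic function can be evaluated with a bounded number of arithmetic operations, sign tests and GTRS optimal values if, and only if, all exponents in its Puiseux expansions along arcs have denominators of the form $2^i3^j$. The classical trust region subproblem (TRS) yields the same class of functions. For a GTRS in $n$ variables with a definite pencil and a constraint qualification, we give an explicit reduction to $O(n)$ instances of TRS, using polynomially many arithmetic operations. The characterization implies that minimizing a convex quadratic over two ellipsoids in $\mathbb R^3$ has no bounded reduction to GTRS. It also implies that the $p$-regularized subproblem, for integer $p\ge3$, has one precisely when $p=3,4,5$ or $10$. Finally, we consider equality constrained instances with a definite pencil, a nonsingular constraint matrix and simple generalized eigenvalues. Under the constraint qualification, finitely many definite eigenvalue problems solve those whose secular polynomial is real-rooted, and almost none of the others.

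## 1 Introduction

We study the problem

$$
\text{(GTRS)}\qquad
\begin{aligned}
p^*:=\inf\quad & q_0(x):=x^TAx-2a^Tx\\
\text{s.t.}\quad & \ell\le q_1(x):=x^TBx-2b^Tx\le u,
\end{aligned}
\tag{1.1}
$$

where $A,B$ are real symmetric $n\times n$ matrices, $a,b\in\mathbb R^n$ and $\ell\le u$. The choice $B=I$, $b=0$, $\ell=0<u$ gives the classical problem

$$
\text{(TRS)}\qquad \min\{x^TAx-2a^Tx:\ x^Tx\le u\}. \tag{1.2}
$$

Most methods for these problems iterate on a scalar. Moré and Sorensen [17] iterate on the Lagrange multiplier. The Rendl-Wolkowicz (RW) algorithm [8, 19] adjusts a parameter in a symmetric eigenvalue problem. Pong and Wolkowicz [18] extended the RW algorithm to (1.1), using a parameterized definite pencil. Iteration can be avoided by giving up definiteness: one eigenvalue problem that is not definite suffices for TRS [1, 9], and for a general quadratic inequality constraint when the pencil $A-\lambda B$ is definite [2]. Complexity bounds for approximate solutions are given in [21].

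Pong and Wolkowicz place GTRS at the border between convex and general nonconvex programming. Their work suggests three questions about that position. Can the parameter be removed, so that finitely many *definite* eigenvalue problems solve GTRS? Does an indefinite, two-sided constraint make GTRS more powerful than TRS? And which other problems can be solved exactly by finitely many calls to a GTRS solver? To our knowledge these questions have not been considered.

There is related work for other primitives. Galois theory rules out solutions by radicals for several geometric optimization problems [3], and solutions by radicals or by roots of low degree for graph drawing problems [4]. Czédli and Kunos [6] use Puiseux series to study ruler and compass constructions. Kollár, Kucharz and Kurdyka [13] characterize continuous rational functions by their restrictions to curves and arcs. For Boolean decision problems, Mamino [15] shows that a finite set of primitives, semialgebraic over $\mathbb Q$, adds nothing to the polynomial time power of arithmetic. We are concerned with real outputs, where the choice of primitive does matter.

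In this paper we answer the three questions. The main result, Theorem 3.1, concerns algorithms whose number of steps is bounded independently of the values of the data. It states that GTRS and TRS compute the same functions, namely the semialgebraic functions whose Puiseux exponents along every arc lie in $\mathbb Z[1/6]$. The algebraic degree and the Galois group of the function play no role. The key construction is a TRS whose optimal value determines the dominant root of a given polynomial of any degree. The same construction gives an explicit reduction of polynomial length from GTRS to TRS, under the regularity assumptions of [18]. Theorem 4.1 shows that definite eigenvalue problems are strictly weaker, so that the parameter in the RW algorithm cannot in general be removed. All these results concern exact arithmetic, and we do not propose the reductions as numerical methods.

### 1.1 Outline

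The model of computation is fixed in Sect. 1.2. In Sect. 2 we compute dominant roots by TRS and give the explicit reduction. Section 3 contains the characterization and its consequences. Definite eigenvalue problems are treated in Sect. 4, and concluding remarks are in Sect. 5. One valuation theoretic step is proved in the Appendix.

### 1.2 Notation

A *finite algorithm* on a semialgebraic set $\Omega\subseteq\mathbb R^d$ is a finite computation tree. It starts from the input and finitely many real constants. Each node performs an arithmetic operation, branches on a sign, or calls an oracle on earlier results. Every operation met by an input in $\Omega$ must be defined. We use three oracles, each available in every dimension:

- GTRS returns $p^*$ for any instance of (1.1) that is feasible and bounded below;
- TRS returns the optimal value of (1.2);
- EIG returns the ordered eigenvalues of a symmetric pair $(C,D)$ with $D\succ0$. We call this a *definite eigenvalue problem*.

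A function $f:\Omega\to\mathbb R$ is *TRS-computable* if a finite algorithm with the TRS oracle evaluates it, and similarly for the other oracles.

The oracles are semialgebraic. By the Tarski-Seidenberg principle [5], the correctness of a finite algorithm, like any first order statement, therefore carries over to every real closed field containing $\mathbb R$. We use this without further comment.

A nonzero polynomial is *real-rooted* if all its roots are real. A root $r\neq0$ of a real polynomial is *dominant* if it is simple and $|r|\ge2|r'|$ for every other complex root $r'$. A dominant root is real. The ring $\mathbb Z[1/6]$ consists of the rationals with denominator $2^i3^j$.

## 2 Reduction of GTRS to TRS

### 2.1 Elementary uses of the TRS oracle

**Lemma 2.1**

(i) *A square root costs one call to TRS, and a definite eigenvalue problem of order $n$ costs $2n$ calls. The roots of a real-rooted polynomial cost one definite eigenvalue problem.*

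(ii) *Let $\nu_1<\dots<\nu_N$, $\nu_1\le0$ and $w_1,\dots,w_N>0$. The unique solution $\lambda^*<\nu_1$ of*

$$
\sum_{i=1}^N\frac{w_i}{(\nu_i-\lambda)^2}=1 \tag{2.1}
$$

*costs $N$ square roots and one call to TRS in dimension $N$.*

(iii) *For $c>0$, a number within a factor $2$ of $c^{1/3}$ costs a bounded number of calls to TRS.*

*In each case the number of other operations is polynomial in the dimension or degree.*

*Proof* (i) We have $\min\{-2x:x^2\le u\}=-2\sqrt u$. A Cholesky factorization, with $n$ square roots, reduces the eigenvalue problem to $D=I$. For $\kappa=\operatorname{tr}(C)/n$, the TRS with data $(C-\kappa I,0,1)$ has value $\lambda_{\min}(C)-\kappa$. We find an eigenvector by elimination, move its eigenvalue above the spectrum by a rank one update, and repeat.

The last claim follows from Hermite's construction. Pass to the squarefree part of the polynomial, with roots $r_1,\dots,r_m$, and let $V=(r_j^{i-1})_{ij}$. The pair $(V\operatorname{Diag}(r)V^T,VV^T)$ is definite and has eigenvalues $r_j$. Its entries are power sums of the roots, which are given by Newton's identities.

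(ii) The TRS with $A=\operatorname{Diag}(\nu)$, $a_i=\sqrt{w_i}$ and $u=1$ has multiplier $\lambda^*<0$. Its value is $p^*=F(\lambda^*)$, where $F(\lambda)=\lambda-\sum_iw_i/(\nu_i-\lambda)$. The numerator of $F-p^*$ has degree $N+1$. It has a root in each of the $N-1$ intervals $(\nu_i,\nu_{i+1})$ and a double root at $\lambda^*$. Hence its greatest common divisor with its derivative is $\lambda-\lambda^*$.

(iii) Replacing $c$ by $1/c$ if necessary, assume $c\le1$. Apply (ii) with $\nu=(0,1)$ and $w=(c,1)$. Then $t=-\lambda^*$ satisfies

$$
c=t^2\big(1-(1+t)^{-2}\big)=t^3\,\frac{2+t}{(1+t)^2}. \tag{2.2}
$$

The middle expression is increasing and exceeds $1$ at $t=2$. So $t<2$, and $4/9\le c/t^3\le2$. □

### 2.2 Dominant roots

We first construct a TRS whose secular equation has zeros of high order at $\pm\mathrm i$.

**Lemma 2.2** *Let $N=4m$ and $L=\sqrt{(N+1)(N^2+N-1)}$. There are $-L<\nu_1<\dots<\nu_N<L$, with $\nu_1<0$, and weights $\bar w_i>0$ such that*

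$$
\sum_{i=1}^N\frac{\bar w_i}{(\nu_i-\lambda)^2}-1=\frac{(L^2-\lambda^2)(1+\lambda^2)^{N-1}}{\prod_i(\lambda-\nu_i)^2}. \tag{2.3}
$$

*Proof* Write $Z(\lambda):=(1+\mathrm i\lambda)^N(N+1-\mathrm i\lambda)=D(\lambda)+\mathrm iE(\lambda)$, with integer polynomials $D$ and $E$. Then $D$ is monic of degree $N$, and $\deg E=N+1$. For real $\lambda$, the argument of $Z$ is

$$
\phi(\lambda)=N\arctan\lambda-\arctan\frac{\lambda}{N+1},\qquad\text{with}\quad
\phi'(\lambda)=\frac{L^2-\lambda^2}{(1+\lambda^2)((N+1)^2+\lambda^2)}.
$$

The odd function $\phi$ increases on $[-L,L]$, and on $[L,\infty)$ it decreases to $(N-1)\pi/2$. It therefore takes the $N$ values $\pm\pi/2,\pm3\pi/2,\dots,\pm(N-1)\pi/2$ at points $\nu_i\in(-L,L)$. These are all the roots of $D$.

Thus $E/D=\tan\phi$ is an affine function plus $\sum_i\bar w_i/(\nu_i-\lambda)$, where $\bar w_i=1/\phi'(\nu_i)>0$. Its derivative is $\phi'|Z|^2/D^2$, which is the right-hand side of (2.3). This tends to $-1$ at infinity, so the affine part has slope $-1$. □

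We now move a dominant root close to $\pm L$ and all other roots close to $\pm\mathrm i$, and then correct the weights.

**Theorem 2.1** *If a real polynomial of degree $m$ has a dominant root $r$, then $r$ can be computed with $m^{O(1)}$ arithmetic operations and sign tests, and $O(m)$ calls to TRS in dimension at most $4m$.*

*Proof* Take $N,L,\nu,\bar w$ from Lemma 2.2. They can be computed by Lemma 2.1(i). Put

$$
P_0(\lambda):=(\lambda^2-L^2)(\lambda^2+1)^{m-1}.
$$

Let $P$ be a monic real polynomial of degree $2m$ with $P(\nu_i)\ne0$ for all $i$. Let $V=V(P)$ be the $2m\times N$ matrix whose $i$th column holds the coefficients of $(\nu_i-\lambda)^{-2}$ in the algebra $\mathbb R[\lambda]/(P)$. Let $e$ hold the coefficients of $1$. By (2.3), $V(P_0)\bar w=e$.

We claim that $V(P_0)$ has full row rank. Let $\Lambda\ne0$ be a linear functional on $\mathbb R[\lambda]/(P_0)$. Then $\Lambda((y-\lambda)^{-1})=U(y)/P_0(y)$ for a polynomial $U$ with $\deg U<2m$. This function of $y$ is not constant, because its expansion at infinity is $\sum_{j\ge0}\Lambda(\lambda^j)y^{-j-1}$. Its derivative $-\Lambda((y-\lambda)^{-2})$ thus has a nonzero numerator of degree at most $4m-2$. It cannot vanish at all $N$ points $\nu_i$, which proves the claim.

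For $P$ near $P_0$ we may now define

$$
w(P):=\bar w+V^T(VV^T)^{-1}(e-V\bar w),\qquad\text{so that}\quad Vw(P)=e.
$$

Call $\eta\in(0,\min\{1,L^2-\nu_1^2\})$ *admissible* if $w(P)$ is defined and positive whenever all coefficients of $P-P_0$ are less than $\eta$ in absolute value. Admissible numbers exist by continuity.

Admissibility can be expressed with one block of $m^{O(1)}$ universally quantified variables. These stand for $\nu$, $\bar w$, $P$, $V$, a vector in the kernel of $V^T$, and a solution $y$ of $VV^Ty=e-V\bar w$. The polynomials in this formula have integer coefficients, and their degrees and bit sizes are $m^{O(1)}$. Effective quantifier elimination [5, Chap. 14] describes the admissible set by univariate integer polynomials of bit size $2^{m^{O(1)}}$. By Cauchy's root bound, some $\eta\ge2^{-2^{m^{O(1)}}}$ is admissible.

Let $C$ be the companion matrix of the given polynomial. As in Graeffe's method, square it $k$ times, and form

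$$
T:=(1+L^2)\frac{C^{2^k}}{\operatorname{tr}(C^{2^k})}-I,\qquad P(\lambda):=\det(\lambda^2I-T).
$$

Let $t_1$ be the eigenvalue of $T$ that comes from $r$, and let $t_2,\dots,t_m$ be the others. Once $m2^{-2^k}\le1/2$, dominance gives

$$
|t_1-L^2|,\ |t_j+1|\le2m(1+L^2)2^{-2^k}\qquad(j\ge2).
$$

Hence, for some $k=m^{O(1)}$ that is independent of the data, these differences and all coefficients of $P-P_0$ are less than $\eta$ in absolute value.

It follows that $w(P)>0$, and that $-\sqrt{t_1}$ is a root of $P$ smaller than $\nu_1$. Since $Vw(P)=e$, this root solves (2.1) with the weights $w(P)$. Lemma 2.1(ii) therefore gives $t_1$. Finally, $t_1$ is a simple eigenvalue of $T$. So any nonzero vector in the kernel of $T-t_1I$ is an eigenvector of $C$ for $r$, and it determines $r$. □

### 2.3 The regular case

In this subsection we use the regularity conditions of [18].

**Assumption 2.1**

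1. $B\ne0$.
2. $\inf q_1<u$ and $\ell<\sup q_1$. This is the constraint qualification RICQ of [18].
3. The pencil is definite: $A-\hat\lambda B\succ0$ for some $\hat\lambda\in\mathbb R$, which need not be known.

We recall the consequences of this assumption from [18, Theorems 2.2 and 2.4]. There is an invertible $S$ with $A=S\operatorname{Diag}(\alpha)S^T$ and $B=S\operatorname{Diag}(\beta)S^T$. The set $J=\{\lambda:A-\lambda B\succ0\}$ is an open interval. Put $\xi=S^{-1}a$ and $\gamma=S^{-1}b$. Then $p^*$ is the maximum over $\operatorname{cl}(J)$ of the concave function

$$
F(\lambda)=\ell\max\{\lambda,0\}+u\min\{\lambda,0\}-\sum_i\frac{(\xi_i-\lambda\gamma_i)^2}{\alpha_i-\lambda\beta_i},
$$

extended to the end points by taking limits.

Let $s=\ell$ for $\lambda>0$ and $s=u$ for $\lambda<0$. Partial fractions give $F'=-g$, where

$$
g(\lambda)=c_0+c_1\lambda+\sum_{\beta_i\ne0}\frac{\sigma_iw_i}{(\rho_i-\lambda)^2},\qquad
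\rho_i=\frac{\alpha_i}{\beta_i},\quad w_i=\frac{(\xi_i-\rho_i\gamma_i)^2}{|\beta_i|}. \tag{2.4}
$$

Here $c_1\ge0$, and $\sigma_i=\operatorname{sign}(\beta_i)$ is the sign of $\rho_i-\lambda$ on $J$. In the notation of [18], $g=\psi-s$.

In the next lemma we drop the terms with $w_i=0$. The lemma shows that one square root and one cube root locate the zero of $g$, however close the instance is to the hard case.

**Lemma 2.3** *Suppose that $g(\tau)=0$, where $0<\tau\in J$, and that $0$ is a pole of $g$ nearest to $\tau$. Let $\mathcal I=\{i:|\rho_i|\le\tau\}$ and*

$$
W=\sum_{i\in\mathcal I}w_i,\qquad C_0=c_0+\sum_{i\notin\mathcal I}\frac{\sigma_iw_i}{\rho_i^2},\qquad C_1=c_1+\sum_{i\notin\mathcal I}\frac{2w_i}{|\rho_i|^3}.
$$

*With the convention $W/0=\infty$, put*

$$
\hat\tau=\begin{cases}\min\{(W/C_0)^{1/2},(W/C_1)^{1/3}\}&\text{if }C_0\ge0,\\ \max\{-C_0/C_1,(W/C_1)^{1/3}\}&\text{if }C_0<0.\end{cases}
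$$

*Then:*

(i) $\hat\tau/16\le\tau\le16\hat\tau$;

(ii) *$\tau$ is a simple zero of $g$, and the only complex zero with $|\lambda-\tau|<\tau/2$.*

*Proof* (i) Every pole satisfies $\rho_i\le0$ or $\rho_i\ge2\tau$. For $i\in\mathcal I$ we have $\sigma_i=-1$ and $\tau\le\tau-\rho_i\le2\tau$. For $i\notin\mathcal I$ and $0\le t\le\tau$, the $i$th term of $g$ has derivative $2w_i/|\rho_i-t|^3$, and $|\rho_i|/2\le|\rho_i-t|\le2|\rho_i|$. Hence

$$
C_0+\theta_1C_1\tau-\theta_2W\tau^{-2}=0\qquad\text{for some }\theta_1\in[1/8,8],\ \theta_2\in[1/4,1].
$$

If $C_0\ge0$, then $C_0\tau^2$ and $\theta_1C_1\tau^3$ are at most $W$, and one of them is at least $W/8$. This gives $\hat\tau/4\le\tau\le2\hat\tau$. If $C_0<0$, then $-C_0$ and $\theta_2W\tau^{-2}$ are at most $8C_1\tau$, and one of them is at least $C_1\tau/16$. This gives $\hat\tau/8\le\tau\le16\hat\tau$.

(ii) In the disc $|\lambda-\tau|<\tau/2$ we have

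$$
g'(\lambda)=c_1+\sum_i\frac{2w_i}{|\rho_i-\tau|^3}(1-z_i)^{-3},\qquad z_i=\frac{\lambda-\tau}{\rho_i-\tau},\quad |z_i|<\tfrac12 .
$$

Since $|\arg(1-z_i)|<\pi/6$, the real part of $g'$ is positive. The claim follows from $g(\lambda)=(\lambda-\tau)\int_0^1g'(\tau+t(\lambda-\tau))\,dt$. □

**Theorem 2.2** *Under Assumption 2.1, the value $p^*$, an optimal multiplier and an optimal solution of (1.1) can be computed with $n^{O(1)}$ arithmetic operations and sign tests, and $O(n)$ calls to TRS in dimension at most $8n+4$.*

*Proof* We use the following procedure.

*Step 1.* Find the roots of the real-rooted polynomial $\det(A-\lambda B)$. Testing one point in each complementary interval gives $J$ and some $\hat\lambda\in J$. The definite pair $(B,A-\hat\lambda B)$ then gives $S$, and hence (2.4).

*Step 2.* Use the one-sided slopes of $F$ to decide whether $0$ or an end point of $J$ is a maximizer $\lambda^*$. If so, go to Step 5. Otherwise the slopes determine $s$, and $\lambda^*\in J$ is a zero of $g$. If $g$ has no pole, solve this linear equation and go to Step 5.

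*Step 3.* The function $g$ is strictly increasing on the largest interval that contains $J$ and no pole. We can therefore compare $\lambda^*$ with any given number. Find a pole nearest to $\lambda^*$ and translate it to $0$. If necessary, replace $g(\lambda)$ by $-g(-\lambda)$, so that the zero becomes some $\tau>0$. These changes preserve the form (2.4).

Find $\mathcal I$ by comparisons, and compute $\hat\tau$ to within a factor $2$. By Lemma 2.3(i), a fixed number of bisections now gives a number $c$ with $|c-\tau|\le\tau/8$.

*Step 4.* If $g(c)=0$, then $\tau=c$. Otherwise let $Q$ be the numerator of $g$ in lowest terms, of degree $m\le2n+1$. By Lemma 2.3(ii), the other roots of $Q$ are at distance at least $3\tau/8$ from $c$. So $1/(\tau-c)$ is a dominant root of $y^mQ(c+1/y)$. Compute it, and recover $\lambda^*$.

*Step 5.* Return $\lambda^*$ and $p^*=F(\lambda^*)$. Take the limit of $(A-\lambda B)^{-1}(a-\lambda b)$ as $\lambda\to\lambda^*$ in $J$. If $\lambda^*\in J$, this is an optimal solution. If $\lambda^*$ is an end point, move it to the appropriate boundary along a null vector of $A-\lambda^*B$, as in [18, Sect. 2.2.2]. This takes one square root.

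The operation counts follow from Lemma 2.1 and Theorem 2.1. □

## 3 Functions computable by GTRS

### 3.1 The characterization

Let $\mathcal P$ be the field of convergent real Puiseux series in $\epsilon$, ordered by their values at small $\epsilon>0$. This field is real closed. For $0\ne z\in\mathcal P$, the *order* $v(z)$ is the least exponent of $z$. Let $\mathcal H$ be the subfield of series all of whose exponents lie in $\mathbb Z[1/6]$.

An *arc* in $\Omega$ is a vector $y(\epsilon)$ of convergent real Laurent series that lies in $\Omega$ for all small $\epsilon>0$. If $f$ is semialgebraic, then $f(y(\epsilon))\in\mathcal P$.

**Theorem 3.1** *For a semialgebraic function $f:\Omega\to\mathbb R$, the following are equivalent.*

(i) *$f$ is GTRS-computable.*

(ii) *$f$ is TRS-computable.*

(iii) *For every arc $y(\epsilon)$ in $\Omega$, all exponents of $f(y(\epsilon))$ lie in $\mathbb Z[1/6]$.*

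Clearly (ii) implies (i). We prove the two remaining implications in turn.

#### 3.1.1 Necessity of the arc condition

**Lemma 3.1** *The field $\mathcal H$ is topologically closed in $\mathcal P$. It contains the square and cube roots of its positive elements. It also contains every dominant root of a polynomial over $\mathcal H$, and all roots of any polynomial over $\mathcal H$ that splits in $\mathcal P$.*

*Proof* If $z$ has an exponent $\theta\notin\mathbb Z[1/6]$, then so does every $z'$ with $v(z-z')>\theta$. Thus $\mathcal H$ is closed. Square and cube roots are given by the binomial series.

Now take a polynomial over $\mathcal H$. Its coefficients and complex roots are Laurent series in some $\delta=\epsilon^{1/(M_1M_2)}$, where $M_1=2^i3^j$ and $M_2$ is prime to $6$. Let $\chi$ be the substitution $\delta\mapsto e^{2\pi\mathrm i/M_2}\delta$. A real Laurent series in $\delta$ is fixed by $\chi$ exactly when it lies in $\mathcal H$. In particular, $\chi$ permutes the roots.

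If $r$ and $\chi(r)$ are both real, then $\chi(r)=r$, since $1$ is the only real root of unity of odd order. If $r$ is dominant, then again $\chi(r)=r$, since $\chi$ preserves the order and the modulus of the leading coefficient. □

The next result needs neither a constraint qualification nor a definite pencil, and the infimum need not be attained.

**Proposition 3.1** *If an instance of (1.1) over $\mathcal P$ has data in $\mathcal H$, and is feasible and bounded below, then $p^*\in\mathcal H$.*

*Proof* Suppose first that Assumption 2.1 holds. Run the procedure of Theorem 2.2 over $\mathcal P$, with an exact cube root in Step 3. It uses only field operations, roots of real-rooted polynomials, square and cube roots, and one dominant root. So $p^*\in\mathcal H$ by Lemma 3.1.

In general, let $\eta=\epsilon^k$, and let $p_\eta$ be the optimal value with $A+\eta I$ in place of $A$. Then $p_\eta\to p^*$ in $\mathcal P$ as $k\to\infty$. Since $\mathcal H$ is closed, it suffices to show that $p_\eta\in\mathcal H$.

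The perturbed objective is coercive on the feasible set, so it has a minimizer $x$ there. If $\ell<q_1(x)<u$, then $x$ is an unconstrained minimizer, and $p_\eta\in\mathcal H$ by linear algebra. Otherwise $p_\eta$ is the minimum under the constraint $q_1=s$, for some $s\in\{\ell,u\}$. If $B=0$, or if $s$ is an extreme value of $q_1$, this constraint defines an affine subspace over $\mathcal H$, and linear algebra again applies.

In the remaining case, $B\ne0$ and $\inf q_1<s<\sup q_1$. Under these two conditions, a global minimizer of a quadratic on $\{q_1=s\}$ has a multiplier for which the Hessian of the Lagrangian is positive semidefinite [16, Theorem 3.2]. Apply this with the matrix $A+\frac\eta2I$, for which the minimum is also attained. We obtain $\lambda$ with $A+\eta I-\lambda B\succ0$. Thus Assumption 2.1 holds for the perturbed equality constrained problem, and $p_\eta\in\mathcal H$. □

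*Proof of Theorem 3.1, (i)⇒(iii)* Run the algorithm over $\mathcal P$ on the input $y(\epsilon)\in\mathcal H^d$. By Proposition 3.1, every intermediate result lies in $\mathcal H$. □

#### 3.1.2 Sufficiency of the arc condition

Let $R\supseteq\mathbb R$ be a real closed field. The elements of $R$ that are bounded by real numbers form a valuation ring with residue field $\mathbb R$. We denote its valuation by $v$, which agrees with the earlier notation when $R=\mathcal P$.

A field $K$ with $\mathbb R\subseteq K\subseteq R$ is *henselian* if, for every monic polynomial over its valuation ring, each simple real root of the residue polynomial lifts to a root in $K$. The following result is proved in the Appendix.

**Proposition 3.2** *Let $\mathbb R\subseteq K\subseteq R$ be henselian, with value group $vK$ divisible by $2$ and by $3$. If $f$ satisfies Theorem 3.1(iii), then $f(y)\in K$ for every $y\in\Omega(R)\cap K^d$.*

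*Proof of Theorem 3.1, (iii)⇒(ii)* Call an algorithm with the TRS oracle and no branching a *program*. For a program $\Pi$, let $\Omega_\Pi$ be the set of $y\in\Omega$ at which $\Pi(y)$ is defined and equals $f(y)$. This set is semialgebraic, so membership in it is decided by finitely many sign tests. It therefore suffices to show that finitely many sets $\Omega_\Pi$ cover $\Omega$.

Suppose not. Then some ultrafilter on $\Omega$ contains all the sets $\Omega\setminus\Omega_\Pi$. Let $R$ be the corresponding ultrapower of $\mathbb R$. The identity map of $\Omega$ defines a point $y\in\Omega(R)$ at which no program returns $f(y)$. Let $K\subseteq R$ be the set of all defined values $\Pi(y)$. This is a field that contains $\mathbb R$ and the coordinates of $y$, and it is closed under the TRS oracle. Moreover, $f(y)\notin K$.

By Lemma 2.1(i) and (iii), $vK$ is divisible by $2$ and by $3$. Next, let $Q$ be a monic polynomial of degree $m$ over the valuation ring of $K$, and let $c\in\mathbb R$ be a simple root of its residue polynomial. Counting multiplicity, exactly one root $r\in R[\mathrm i]$ of $Q$ is infinitesimally close to $c$. Either $r=c$, or $1/(r-c)$ is a dominant root of $z^mQ(c+1/z)$. By Theorem 2.1, $r\in K$.

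Thus $K$ is henselian. Proposition 3.2 gives $f(y)\in K$, a contradiction. □

### 3.2 Consequences

The equivalence of (i) and (ii) removes all regularity assumptions from the reduction of optimal values, though without the operation count of Theorem 2.2.

**Corollary 3.1** *For each $n$, the value $p^*$ is TRS-computable on the set of all instances of (1.1) that are feasible and bounded below.*

*Example 3.1* The prime $3$ does occur. Consider the TRS with $A=\operatorname{Diag}(0,1)$, $a=(\epsilon,1)$ and $u=1$. By (2.2), its multiplier is $-t$, with $t\sim(\epsilon^2/2)^{1/3}$. Hence

$$
p^*=-t-\frac{\epsilon^2}{t}-\frac1{1+t}=-1-3\cdot2^{-2/3}\epsilon^{4/3}+o(\epsilon^{4/3}).
$$

The limiting instance is of the degenerate type for which Jiang and Li [12] obtain an error bound with exponent $1/4$.

On the other hand, the companion matrix of $z^5-\epsilon$ shows that the largest real eigenvalue of a general $5\times5$ matrix is not GTRS-computable. A second quadratic constraint also takes us outside the class, even for convex problems.

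**Corollary 3.2** *The minimum of a convex quadratic over a nonempty intersection of two ellipsoids in $\mathbb R^3$ is not a GTRS-computable function of the data.*

*Proof* Consider the arc of instances

$$
\min\{x_3^2-\epsilon x_1:\ x_1^2+\epsilon(x_2^2+x_3^2)\le x_2,\ \ x_2^2+\epsilon(x_1^2+x_3^2)\le x_3\},
$$

and put $t=(\epsilon/8)^{1/7}$. Feasible points satisfy $x_3\ge x_2^2\ge x_1^4$. So the value is at least $\min_{x_1}(x_1^8-\epsilon x_1)=-7t^8$.

For any fixed $\theta>1$, the point $(t,\theta t^2,\theta^3t^4)$ is feasible for small $\epsilon$, and its objective value is $(\theta^6-8)t^8$. The optimal value therefore has order $8/7\notin\mathbb Z[1/6]$. □

The sufficiency part of Theorem 3.1 also yields reductions that are not apparent from the form of a problem. For an integer $p\ge3$, the *$p$-regularized subproblem* is

$$
\min_{x\in\mathbb R^n}\ x^TAx-2a^Tx+\sigma\|x\|^p,\qquad\sigma>0. \tag{3.1}
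$$

**Corollary 3.3** *Fix $n\ge1$ and an integer $p\ge3$. The optimal value of (3.1) is a GTRS-computable, or equivalently TRS-computable, function of $(A,a,\sigma)$ if, and only if, $p\in\{3,4,5,10\}$.*

*Proof* Take $\sigma=1$. For $A=0$ and $a=\epsilon e_1$, the value has order $1+1/(p-1)$. For $A=-\epsilon I$ and $a=0$, it has order $1+2/(p-2)$. So computability requires both $p-2$ and $p-1$ to be of the form $2^i3^j$. By the classical theorem of Levi ben Gerson, the only consecutive positive integers of this form are $(1,2)$, $(2,3)$, $(3,4)$ and $(8,9)$.

Conversely, let $p\in\{3,4,5,10\}$ and $\beta=2/(p-2)$. Then $\beta$ and $\beta+2$ are units of $\mathbb Z[1/6]$. Take data in $\mathcal H$. By Lemma 3.1, we may assume that $A=\operatorname{Diag}(\alpha)$. A global minimizer $x$ satisfies [10]

$$
(A+\mu I)x=a,\qquad A+\mu I\succeq0,\qquad \mu=\tfrac p2\sigma\|x\|^{p-2}.
$$

Thus $\|x\|^2=\kappa\mu^\beta$, where $0<\kappa\in\mathcal H$. The optimal value is $-a^T(A+\mu I)^\dagger a-\mu\|x\|^2+\sigma\|x\|^p$, so it suffices to show that $\mu\in\mathcal H$.

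Suppose not. Then $\mu>0$, all $\alpha_i+\mu$ are positive, and

$$
\sum_i\frac{a_i^2}{(\alpha_i+\mu)^2}=\kappa\mu^\beta. \tag{3.2}
$$

Let $\theta$ be the first exponent of $\mu$ outside $\mathbb Z[1/6]$. Write $\mu=c+z$, where $c$ is the sum of the earlier terms and $v(z)=\theta$. No $\alpha_i+c$ has order $\theta$.

The indices with $v(\alpha_i+c)>\theta$, including those with $\alpha_i+c=0$, contribute $Wz^{-2}(1+o(1))$ to the left side of (3.2). The others have $\alpha_i+c>0$ and contribute $C_0-C_1z(1+o(1))$, which equals $C_0(1+o(1))$. Here $W,C_0,C_1\in\mathcal H$ are sums of nonnegative terms, so there is no cancellation within them.

If $c\ne0$, then $c>0$, and (3.2) becomes

$$
Wz^{-2}(1+o(1))+(C_0-\kappa c^\beta)=(C_1+\kappa\beta c^{\beta-1})\,z\,(1+o(1)).
$$

The right side is nonzero, so two of the three terms are nonzero and have equal order. Hence $\theta$, $2\theta$ or $3\theta$ lies in $\mathbb Z[1/6]$.

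If $c=0$, then $(Wz^{-2}+C_0)(1+o(1))=\kappa z^\beta$. Hence $\beta\theta$ or $(\beta+2)\theta$ lies in $\mathbb Z[1/6]$. In every case $\theta\in\mathbb Z[1/6]$, a contradiction. □

*Remark 3.1* The negative statements above depend on the bound on the number of steps. If that number may depend on the data, one can bisect towards any simple real root $r$ of a polynomial until $1/(r-c)$ is dominant for the transformed polynomial. Dominance is a semialgebraic condition and can be tested. Theorem 2.1 then returns $r$ exactly. The obstruction in the next section is different, since it persists without any bound on the number of steps.

## 4 Definite eigenvalue problems

As in the RW algorithm, we consider the equality constraint $\ell=u=s$. Fix $A$, $B$ and $b$, with $n\ge2$. We assume that the pencil is definite, that $B$ is nonsingular, and that the generalized eigenvalues $\rho_1,\dots,\rho_n$ are distinct. In (2.4) we then have $c_1=0$ and $c_0=-s-b^TB^{-1}b$. The *secular polynomial* is

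$$
P(\lambda):=c_0\prod_j(\rho_j-\lambda)^2+\sum_i\sigma_iw_i\prod_{j\ne i}(\rho_j-\lambda)^2 .
$$

The EIG oracle supplies square roots, by Hermite's construction. With elimination it therefore supplies eigenvectors, Cholesky factorizations and singular value decompositions. The following result is an analogue of the classical *casus irreducibilis*, with the roles of real and nonreal roots reversed.

**Theorem 4.1** *With $A,B,b$ as above, consider the pairs $(a,s)$ with $\inf q_1<s<\sup q_1$.*

(i) *On the set where $P$ is real-rooted, $p^*$ is EIG-computable.*

(ii) *Fix a countable set of real constants. For almost every $(a,s)$ for which $P$ has a nonreal root, no finite sequence of arithmetic operations and definite eigenvalue problems, of any sizes, produces $p^*$ from the data and these constants.*

*Proof* (i) In the procedure of Theorem 2.2, replace Steps 3 and 4 by computing the roots of $P$ as in Lemma 2.1(i) and selecting the one in $J$.

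(ii) Let $k\subset\mathbb R$ be a countable field that contains the constants and the entries of $S,\alpha,\beta,b$. For almost every $(a,s)$, the numbers $a_1,\dots,a_n,s$ are algebraically independent over $k$. Then so are $c_0,w_1,\dots,w_n$. In particular, all $w_i$ are positive, so $\lambda^*$ lies in $J$ and is a root of $P$. Put $K_0=k(c_0,w)$, and let $G$ be the Galois group of $P$ over $K_0$.

We first show that $G$ is doubly transitive. The polynomial $P$ is a linear form in $(c_0,w)$ whose coefficients in $k[\lambda]$ have no common root. By Gauss's lemma, it is irreducible over $K_0$.

Next, $K_0(\lambda^*)=k(\lambda^*,w)$ has transcendence degree $n+1$ over $k$, so the $w_i$ are algebraically independent over $k(\lambda^*)$. From $g(\lambda^*)=0$ we obtain

$$
\frac{P(\lambda)}{\lambda-\lambda^*}=\sum_i\frac{\sigma_iw_i}{(\rho_i-\lambda^*)^2}\,(2\rho_i-\lambda^*-\lambda)\prod_{j\ne i}(\rho_j-\lambda)^2 .
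$$

The coefficient of $w_i$ does not vanish at $\rho_i$. Away from $\rho_1,\dots,\rho_n$ it vanishes only at $2\rho_i-\lambda^*$, and these $n\ge2$ points are distinct. So the coefficients have no common root, and the quotient is irreducible over $K_0(\lambda^*)$. This proves double transitivity.

Now suppose that $p^*$ can be produced. The field $K_1=k(a,s)$ arises from $K_0$ by adjoining real square roots. Each eigenvalue problem adjoins all roots of a real-rooted polynomial. Hence there is a tower

$$
K_0\subseteq K_1\subseteq\dots\subseteq K_r\subset\mathbb R,\qquad p^*\in K_r,
$$

in which every step is a finite Galois extension.

The derivation $\partial/\partial s$ of $K_1$ extends uniquely to the algebraic closure, and the extension preserves $K_r$. Since $p^*=F(\lambda^*)$ and $F'(\lambda^*)=0$, it sends $p^*$ to $\lambda^*$. Thus $\lambda^*\in K_r$.

Let $G_j\subseteq G$ be the Galois group of $P$ over $K_j$. Each $G_{j+1}$ is normal in $G_j$, so $G_r$ is subnormal in $G$. By a theorem of Wielandt, a minimal normal subgroup $M$ of a finite group normalizes every subnormal subgroup [11, Theorem 2.6]. Hence a minimal normal subgroup $M$ of $G$ preserves the set of roots fixed by $G_r$.

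This set contains $\lambda^*$, and $M$ is transitive because $G$ is doubly transitive. So $G_r$ fixes every root of $P$. All the roots then lie in $K_r\subset\mathbb R$, a contradiction. □

*Example 4.1* Let $B=I$, $b=0$ and $A=\operatorname{Diag}(\alpha)$, with $\alpha_1<\dots<\alpha_n$ and $\alpha_1\le0$. Then $p^*$ is also the value of the TRS with $u=s$. Suppose that all $a_i$ are nonzero. The function $g$ has one zero on each side of the spectrum, and $g''>0$ between consecutive poles. So $P$ is real-rooted exactly when $g$ has a zero in every gap. This requires

$$
a_i^2\le s(\alpha_{i+1}-\alpha_i)^2\qquad\text{for all }i<n.
$$

If just one of these inequalities fails, then $P$ has a nonreal root. For $n=2$, minimizing $g$ over the gap shows that $P$ is real-rooted precisely when

$$
|a_1|^{2/3}+|a_2|^{2/3}\le s^{1/3}(\alpha_2-\alpha_1)^{2/3}.
$$

Consider any version of the RW algorithm that has finitely many built-in constants and proceeds by arithmetic operations, square roots and exact definite eigenvalue computations. For almost every $(a,s)$ that violates this condition, it never reaches the exact optimal value.

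## 5 Conclusion

We have determined the functions that finite algorithms with a GTRS oracle can evaluate. Combining Lemma 2.1, Theorem 3.1, Corollary 3.2 and Theorem 4.1 gives

$$
\text{EIG-computable}\ \subsetneq\ \text{TRS-computable}\ =\ \text{GTRS-computable}\ \subsetneq\ \text{semialgebraic}.
$$

The middle class consists of the semialgebraic functions whose Puiseux exponents along arcs lie in $\mathbb Z[1/6]$. Making the constraint indefinite and two-sided does not enlarge this class, while adding a second ellipsoid does.

For a GTRS satisfying Assumption 2.1, the reduction to TRS is explicit and has polynomial length. The sufficiency part of Theorem 3.1 rests on compactness and gives no bound on the size of the algorithm. In particular, we have not shown that the reductions in Corollaries 3.1 and 3.3 can be given polynomial length.

## Appendix: Proof of Proposition 3.2

We use the following known results. An ordered abelian group $\Gamma$ is *regularly dense* if it is nonzero and every interval $(\alpha,\beta)$ with $\alpha<\beta$ meets $k\Gamma$, for every integer $k\ge1$.

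- **(V)** Algebraic extensions and coarsenings of henselian valued fields are henselian, as is the valuation induced on the residue field of a coarsening. In residue characteristic $0$, the degree of a finite extension of a henselian field is its ramification index times its residue degree. A henselian field with real closed residue field and divisible value group is real closed [7].
- **(RZ)** Let $\Gamma_0$ be a pure subgroup of $\Gamma$, with both regularly dense. If $|\Gamma_0/p\Gamma_0|=|\Gamma/p\Gamma|<\infty$ for every prime $p$, then $\Gamma_0$ is an elementary substructure of $\Gamma$ (Robinson and Zakon [20]).
- **(AKE)** An extension of henselian valued fields of residue characteristic $0$ is elementary if the induced extensions of value groups and of residue fields are elementary (Ax, Kochen and Ershov; see [14, Theorems 1.2 and 1.4]).

*Proof* We may replace $R$ by the relative algebraic closure of $K$ in $R$, which is real closed and contains $z:=f(y)$. Suppose that $z\notin K$. By Zorn's lemma, enlarge $K$ to a maximal subfield of $R$ that does not contain $z$.

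The enlarged field is henselian. Its value group is still divisible by $2$ and $3$, since each of its elements has order prime to $6$ modulo the original group. Write $\Gamma=vK$. The group $vR$ is the divisible hull of $\Gamma$.

*The value group.* All fields between $\mathbb R$ and $R$ have residue field $\mathbb R$. By (V), $(vK(z):\Gamma)=[K(z):K]>1$. So the torsion group $vR/\Gamma$ has a subgroup of some prime order $p\ge5$.

Let $\gamma$ represent a generator of this subgroup, and choose $0<c\in K$ with $v(c)=p\gamma$. The field $K(c^{1/p})$ has degree $p$ over $K$ and value group $\Gamma+\mathbb Z\gamma$. By maximality it contains $z$, so it equals $K(z)$. Hence $vR/\Gamma$ has only one subgroup of prime order. It follows that $|\Gamma/p\Gamma|=p$, and that $\Gamma$ is divisible by every other prime. By Hensel's lemma, positive elements of $K$ have $M$th roots in $K$ whenever $p\nmid M$.

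Let $\Delta$ be the largest divisible convex subgroup of $\Gamma$, and put $\Gamma'=\Gamma/\Delta$. Then $|\Gamma'/p\Gamma'|=p$, and $\Gamma'$ is divisible by every other prime. A nonzero convex subgroup $C$ of $\Gamma'$ is pure and is not divisible, so $C\not\subseteq p\Gamma'$. Thus $C+p\Gamma'=\Gamma'$, and $\Gamma'/C$ is divisible.

This implies that $\Gamma'$ is regularly dense. Indeed, take $\alpha,\gamma\in\Gamma'$ with $\gamma>0$, and $k\ge1$. Let $C$ be the convex subgroup generated by $\gamma$. Some element of $k\Gamma'$ differs from $\alpha$ by an element of $C$. Adding a suitable integer multiple of $k\gamma/2^j$, where $2^j>k$, moves it into $(\alpha,\alpha+\gamma)$.

*Comparison with a field of series.* Let $v'$ be the coarsening of $v$ on $K$ with value group $\Gamma'$. By (V), it is henselian, and its residue field is real closed. That residue field is therefore an elementary extension of $\mathbb R$.

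Let $\mathbb Z_{(p)}$ be the group of rationals with denominator prime to $p$. Let $\mathcal H_p\subset\mathcal P$ be the field of series with exponents in $\mathbb Z_{(p)}$. It is a directed union of fields of convergent Laurent series, and so it is henselian.

Choose $0<t\in K$ with $0<v'(t)\notin p\Gamma'$, and put $E=\mathbb R(t^{1/M}:p\nmid M)\subseteq K$. The value group $\mathbb Z_{(p)}v'(t)$ of $E$ is pure in $\Gamma'$, and hence is an elementary substructure by (RZ). The map $t^{1/M}\mapsto\epsilon^{1/M}$ embeds $(E,v')$ in $\mathcal H_p$ over $\mathbb R$. The henselization of $E$ thus embeds in both $(K,v')$ and $\mathcal H_p$, and both embeddings are elementary by (AKE). Consequently $K$ and $\mathcal H_p$ satisfy the same sentences with real parameters. This includes sentences that involve the order, since in both fields the positive elements are the nonzero squares.

Every point of $\Omega(\mathcal P)\cap\mathcal H_p^d$ is an arc in a variable $\epsilon^{1/M}$ with $p\nmid M$. By condition (iii), the value of $f$ at this point has exponents in $\frac1M\mathbb Z[1/6]\subseteq\mathbb Z_{(p)}$. So $\mathcal H_p$ satisfies the sentence

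$$
\forall y'\in\Omega\ \ \exists z'\ \ (y',z')\in\operatorname{graph}(f),
$$

where $\Omega$ and the graph are described without quantifiers. The same sentence then holds in $K$. This gives $z=f(y)\in K$, a contradiction. □
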